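# A Short Proof of Consistency for Adaptive Look Ahead Allocation in Trials with Correlated Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chick, Gans, and Yapar (2022) allocate patients in a multiarm trial with an index, called cPDE, that is the value of an optimal stopping problem. Their main theorem shows that this policy learns every arm's mean and identifies the best arm, almost surely under the prior. It assumes a nondegenerate normal prior, normal outcomes with known positive variances, undiscounted rewards, positive sampling costs, and that every arm is eligible for allocation infinitely often. We give a short, direct proof of the full theorem. Once an arm's posterior covariances are small, each further observation costs more than it can be expected to gain. This bounds the stopping problem and reduces consistency to the monotonicity of the posterior variances. The proof uses no earlier consistency result and no analysis of a limiting posterior distribution.

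**Keywords:** Bayesian • clinical trials • consistency • knowledge gradient • optimal stopping • ranking and selection

## 1. Introduction

A trial that assigns each patient to the arm that currently looks most informative runs a risk: misleading early outcomes might cause it to neglect the best treatment forever. A consistency theorem rules this out. Chick et al. (2022), hereafter CGY, prove one for their cPDE allocation policy, which values an arm by the best adaptive plan for sampling it. This paper gives a simpler proof of that result, their Theorem 1.

*Fixed look ahead* policies have an established consistency theory. Frazier et al. (2009) treat the correlated knowledge gradient (cKG), and Frazier and Powell (2011) give a general sufficient condition. Xie et al. (2016) allow pairwise sampling and changing sets of candidate arms. Bect et al. (2019) use supermartingales to cover Gaussian processes on compact spaces. These arguments pass to a limit of the posterior distribution and study the value of information at or near that limit. We borrow their guiding idea that, if the chosen arm has little value of information, so do its competitors. The observation that a vanishing knowledge gradient forces a row of the covariance matrix to be constant also comes from this literature.

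*Adaptive look ahead* adds a supremum over stopping times. CGY (Section 4.3) handle it by placing their index between cKG-type indices and adapting the machinery of Xie et al. (2016). Our comparison rests on that account of their proof; we have not examined the details in their online appendix.

We keep the idea of bounding the index below by a one-step look ahead. For the upper bound, we charge each step of the look ahead against its own sampling cost. The calculation is the one behind Wald's (1944) identity, and it is related to the result of Chick and Frazier (2012) that positive sampling costs bound the optimal sample size for independent arms. Both bounds then depend on the covariance matrix through a single number, and the theorem follows from scalar inequalities.

### 1.1. Overview

Section 2 recalls the model and the index. Section 3 states the two bounds and the theorem. Section 4 records further consequences, and Section 5 concludes. Appendix A lists notation, and Appendix B contains the proofs. The entire proof of the theorem is in Appendices B.1 and B.2.

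## 2. Model for Sequential Allocation Among Correlated Arms

### 2.1. Outcomes, Prior, and Inference

The arms are $\mathcal M=\{1,\dots,M\}$, with $M\ge2$, and their unknown means have prior $\boldsymbol\theta\sim\mathcal N(\boldsymbol\mu^0,\boldsymbol\Sigma^0)$. An observation from arm $i$ costs $c_i$ and equals $\theta_i$ plus independent $\mathcal N(0,\lambda_i)$ noise.

As in CGY's theorem, the adopting population is normalized to $P=1$ and the implementation costs to $I_j=0$. The general case has the same form after each $\theta_j$ is replaced by $P\theta_j-I_j$ and the observations are transformed likewise.

At time $t=0,1,\dots$, a nonempty set $\mathcal M_t\subseteq\mathcal M$ of candidates is available. An arm $u^t$ is chosen and its outcome $Y^{t+1}$ is observed. Let $\mathcal F_t$ be generated by the first $t$ candidate sets, choices, and outcomes. Both $\mathcal M_t$ and $u^t$ are nonanticipating: they depend only on this history and on independent randomization.

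Given $\mathcal F_t$, the distribution of $\boldsymbol\theta$ is $\mathcal N(\boldsymbol\mu^t,\boldsymbol\Sigma^t)$. With $u=u^t$, Bayes' rule gives

$$
\mu_j^{t+1}=\mu_j^t+\frac{\Sigma^t_{u,j}\,(Y^{t+1}-\mu_u^t)}{\lambda_u+\Sigma^t_{u,u}},
\qquad
\Sigma^{t+1}_{j,k}=\Sigma^t_{j,k}-\frac{\Sigma^t_{u,j}\Sigma^t_{u,k}}{\lambda_u+\Sigma^t_{u,u}}. \tag{1}
$$

This update preserves positive definiteness. It also shows that sampling an arm $i$ with posterior variance $v$ moves that arm's posterior mean by a centered normal amount with standard deviation $v/\sqrt{\lambda_i+v}$, which is increasing in $v$.

### 2.2. The cPDE Allocation Index

Fix a belief $(\boldsymbol\mu,\boldsymbol\Sigma)$ and an arm $i$, and consider sampling only that arm. Let $\mathcal G_n$ be generated by the first $n$ such observations, and let $Z^n=\mathbb E[\theta_i-\mu_i\mid\mathcal G_n]$, so that $Z^0=0$. The posterior mean of arm $j$ is then $a_j+b_jZ^n$, where

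$$
a_j=\mu_j,\qquad b_j=\Sigma_{i,j}/\Sigma_{i,i}.
$$

Following Frazier et al. (2009), label the lines that form the envelope $\max_j(a_j+b_jz)$ as $(1),\dots,(M')$, in order of strictly increasing slope. For $1\le l<M'$, define

$$
\beta_l=b_{(l+1)}-b_{(l)},\qquad
d_{(l)}=\frac{a_{(l)}-a_{(l+1)}}{\beta_l},\qquad
h_l(z)=\beta_l\,(z-|d_{(l)}|)^+,
$$

and put $h=\sum_l h_l$. The *allocation index*, Equation (20) of CGY, is

$$
\nu_i^*(\boldsymbol\mu,\boldsymbol\Sigma)=\sup_{\tau\ge1}\ \mathbb E\Big[-\tau+\frac{h(Z^\tau)}{c_i}\Big], \tag{2}
$$

where $\tau$ ranges over $(\mathcal G_n)$-stopping times. Because $h$ grows at most linearly and $Z^\tau=\mathbb E[\theta_i-\mu_i\mid\mathcal G_\tau]$ is integrable, a stopping time with infinite mean has value $-\infty$. We may therefore take $\mathbb E\tau<\infty$ throughout.

The *cPDE allocation policy* chooses $u^t$ to maximize $\nu_i^*(\boldsymbol\mu^t,\boldsymbol\Sigma^t)$ over $i\in\mathcal M_t$. Any nonanticipating rule may break ties.

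## 3. Asymptotic Consistency of the cPDE Allocation Policy

### 3.1. Two Bounds for the Index

Both bounds are expressed through the scaled spread of row $i$ of the covariance matrix,

$$
s_i=\frac{\max_j\Sigma_{i,j}-\min_j\Sigma_{i,j}}{\sqrt{\lambda_i+\Sigma_{i,i}}}. \tag{3}
$$

It measures how far one observation of arm $i$ can be expected to move the posterior means relative to one another. Let $W$ denote a standard normal random variable.

**Proposition 1.** *Let $\Sigma_{i,i}$, $\lambda_i$, and $c_i$ be positive. Then*

(a) $\;c_i(\nu_i^*+1)\ge\mathbb E\big[(s_iW-2\|\boldsymbol\mu\|_1)^+\big]$*; and*

(b) $\;c_i(\nu_i^*+1)\le s_i$ *whenever* $s_i\le c_i$.

Thus, as long as the means stay bounded, the index approaches $-1$ exactly when $s_i$ approaches zero.

### 3.2. The Consistency Theorem

The hypotheses and conclusions below are those of CGY's Assumption 1 and Theorem 1.

**Assumption 1.** (i) *The parameters $\boldsymbol\mu^0$, $\boldsymbol\Sigma^0$, and $\lambda_1,\dots,\lambda_M$ are known.* (ii) *The matrix $\boldsymbol\Sigma^0$ is positive definite, and every $\lambda_i$ is positive.* (iii) *Almost surely, every arm belongs to $\mathcal M_t$ for infinitely many $t$.* (iv) *Rewards are undiscounted, and every $c_i$ is positive.*

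**Theorem 1.** *Under Assumption 1 and the cPDE allocation policy, the following hold for every arm $i$ as $t\to\infty$:*

(i) $\Sigma^t_{i,i}\to0$ *almost surely;*

(ii) $\nu_i^*(\boldsymbol\mu^t,\boldsymbol\Sigma^t)\to-1$ *almost surely;*

(iii) $\mu_i^t\to\theta_i$ *almost surely and in $L^2$; and*

(iv) *almost surely,* $\arg\max_j\mu_j^t=\arg\max_j\theta_j$ *for all sufficiently large $t$.*

The proof in Appendix B.2 runs as follows. Posterior variances decrease, so their decrements vanish, and by (1) so does the covariance row of the arm being sampled. Proposition 1(b) sends that arm's index to $-1$. No candidate has a larger index, so Proposition 1(a) makes each candidate's row nearly constant. That row shares an entry with the row of the sampled arm, so it is nearly zero.

## 4. Additional Considerations

The results of this section are not needed for Theorem 1.

### 4.1. Related Allocation Indices

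CGY also study the cPDELower and cPDEUpper indices. With their default choice of equal weights for the latter, these are

$$
\underline\nu_i=\max_l\ \sup_{\tau\ge1}\mathbb E\Big[-\tau+\frac{h_l(Z^\tau)}{c_i}\Big],
\qquad
\overline\nu_i=\sum_l\ \sup_{\tau\ge1}\mathbb E\Big[-\frac{\tau}{M'-1}+\frac{h_l(Z^\tau)}{c_i}\Big].
$$

We set both to $-1$ when $M'=1$.

The cPDE index also has a Bellman form, CGY's Equation (15). Measured net of the current reward $\max_j\mu_j$, as in their Equation (7), it is

$$
\widetilde\nu_i=\sup_{\tau\ge1}\mathbb E\Big[-\tau+\frac{f(Z^\tau)}{c_i}\Big],
\qquad f(z)=\max_j(a_j+b_jz)-\max_ja_j .
$$

Passing from $f$ to $h$ drops a linear term and reflects the negative kinks about zero. This preserves the expectation when $Z^\tau$ is symmetric, but a stopped value need not be symmetric. We therefore treat $\widetilde\nu_i$ separately, so that consistency holds for either form.

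**Corollary 1.** *Under Assumption 1, Theorem 1 remains true when $\nu_i^*$ is replaced, in both the policy and the conclusion, by $\widetilde\nu_i$, by $\underline\nu_i$, or by the equally weighted $\overline\nu_i$.*

### 4.2. Randomized Allocation

**Corollary 2.** *Suppose Assumption 1 holds, and fix one of the four indices and a constant $\delta>0$. Consider a nonanticipating policy that, given $\mathcal F_t$ and $\mathcal M_t$, chooses a maximizer of the index over $\mathcal M_t$ with probability at least $\delta$. Then the conclusions of Theorem 1 hold for that index and policy.*

This covers the uniform and top-two randomizations in Section 8.2 of CGY, for any randomization probability $p<1$.

### 4.3. Singular Prior Distributions

A control with a known mean, or a linear model with fewer parameters than arms, gives a singular prior. We assign the index $-1$ to any arm with zero posterior variance.

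**Corollary 3.** *With this convention, Theorem 1 and Corollaries 1 and 2 hold when $\boldsymbol\Sigma^0$ is only positive semidefinite and the rest of Assumption 1 is retained.*

## 5. Discussion and Conclusions

The consistency of cPDE follows from two bounds on one quantity, $s_i$. The lower bound uses only that the slope increments of an envelope telescope. The upper bound compares the movement of a posterior mean with the cost of producing it.

The proof never examines a limiting covariance matrix, and it requires no continuity of the index. It does not count samples, invert a matrix, or sort the arms by whether they are sampled infinitely often. The only limit theorems from probability that it uses are martingale convergence and bounded convergence. Like the original theorem, it concerns undiscounted rewards and probabilities under the prior, and it asserts no rate of convergence.

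## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal M_t$, $u^t$ | Candidate set and sampled arm at time $t$ |
| $\boldsymbol\mu^t$, $\boldsymbol\Sigma^t$ | Posterior mean and covariance of $\boldsymbol\theta$ |
| $c_i$, $\lambda_i$ | Sampling cost and sampling variance of arm $i$ |
| $Z^n$, $\tau$ | Change in an arm's mean during the look ahead, and the look ahead stopping time |
| $h=\sum_lh_l$, $\beta_l$ | Terminal reward in (2), and its slope increments |
| $s_i^t$, $\nu_i^t$ | The spread (3) and the index (2), evaluated at $(\boldsymbol\mu^t,\boldsymbol\Sigma^t)$ |

## Appendix B. Proofs

### B.1. Proof of Proposition 1

Let $R=\max_jb_j-\min_jb_j$ and $\sigma=\Sigma_{i,i}/\sqrt{\lambda_i+\Sigma_{i,i}}$, so that $s_i=R\sigma$.

The leftmost and rightmost pieces of the envelope have the smallest and largest slopes, so $\sum_l\beta_l=R$. Also, $h_l(z)=(\beta_lz-|a_{(l)}-a_{(l+1)}|)^+$, and $\sum_l|a_{(l)}-a_{(l+1)}|\le2\|\boldsymbol\mu\|_1$. Summing over $l$ gives

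$$
(Rz-2\|\boldsymbol\mu\|_1)^+\le h(z)\le R|z|. \tag{4}
$$

For (a), take $\tau=1$ in (2), and use the left side of (4) and the fact that $Z^1$ is distributed as $\sigma W$.

For (b), note that the posterior variance of arm $i$ never exceeds $\Sigma_{i,i}$ during the look ahead. Given $\mathcal G_{n-1}$, the increment $Z^n-Z^{n-1}$ is therefore centered with standard deviation at most $\sigma$. Because $\{\tau\ge n\}\in\mathcal G_{n-1}$,

$$
\mathbb E|Z^\tau|\le\sum_{n\ge1}\mathbb E\big[|Z^n-Z^{n-1}|\,\mathbf 1\{\tau\ge n\}\big]\le\sigma\,\mathbb E\tau. \tag{5}
$$

If $s_i\le c_i$, then (4), (5), and $\tau\ge1$ give

$$
\mathbb E[h(Z^\tau)-c_i\tau]\le(s_i-c_i)\,\mathbb E\tau\le s_i-c_i .
$$

Taking the supremum over $\tau$ proves (b). ∎

### B.2. Proof of Theorem 1

The martingale $\boldsymbol\mu^t=\mathbb E[\boldsymbol\theta\mid\mathcal F_t]$ is bounded in $L^2$, so it converges almost surely to a finite limit. Fix a sample path on which it converges and every arm is a candidate infinitely often. On this path, $K=2\sup_t\|\boldsymbol\mu^t\|_1$ is a finite number. Define

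$$
g(s)=\mathbb E[(sW-K)^+],\qquad s\ge0,
$$

where the expectation is over $W$ alone. The function $g$ is nondecreasing, and $g(s)>0$ for $s>0$ because $W$ is unbounded above.

*Part (i).* By (1), each $\Sigma^t_{j,j}$ is nonincreasing. It is also nonnegative, so its decrements tend to zero. With $B=\max_k\sqrt{\lambda_k+\Sigma^0_{k,k}}$, Equation (1) gives, for every $j$,

$$
(\Sigma^t_{u^t,j})^2\le B^2\,(\Sigma^t_{j,j}-\Sigma^{t+1}_{j,j})\longrightarrow0. \tag{6}
$$

The finitely many $\lambda_k$ and $c_k$ are positive. Hence $s^t_{u^t}\to0$, and Proposition 1 yields $\nu^t_{u^t}\to-1$.

Now fix $i$, and let $t\to\infty$ through the times at which $i\in\mathcal M_t$. Proposition 1(a) and the choice of $u^t$ give

$$
g(s_i^t)\le c_i(\nu_i^t+1)\le c_i(\nu^t_{u^t}+1)\longrightarrow0. \tag{7}
$$

So $s_i^t\to0$ along these times. By (3), (6), and the symmetry of $\boldsymbol\Sigma^t$,

$$
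\Sigma^t_{i,i}\le B\,s_i^t+\Sigma^t_{i,u^t}\longrightarrow0
$$

along the same times. Because $\Sigma^t_{i,i}$ is monotone, the whole sequence tends to zero.

*Part (ii).* Part (i) and $(\Sigma^t_{i,j})^2\le\Sigma^t_{i,i}\Sigma^t_{j,j}$ show that $s_i^t\to0$ along the whole sequence. For large $t$, Proposition 1 gives $0\le c_i(\nu_i^t+1)\le s_i^t$.

*Part (iii).* Because $0\le\Sigma^t_{i,i}\le\Sigma^0_{i,i}$, part (i) and bounded convergence give

$$
\mathbb E[(\mu_i^t-\theta_i)^2]=\mathbb E[\Sigma^t_{i,i}]\longrightarrow0.
$$

This is convergence in $L^2$, and it identifies the almost sure limit of $\mu_i^t$ as $\theta_i$.

*Part (iv).* Because $\boldsymbol\Sigma^0$ is positive definite, the coordinates of $\boldsymbol\theta$ are almost surely distinct. By part (iii), the coordinates of $\boldsymbol\mu^t$ are eventually in the same order. ∎

### B.3. Proof of Corollary 1

Appendix B.2 applies to any index $\nu_i$ that, for a fixed $\kappa\in(0,1]$, satisfies

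$$
c_i(\nu_i+1)\ge\kappa\,\mathbb E[(s_iW-2\|\boldsymbol\mu\|_1)^+],
\qquad
c_i(\nu_i+1)\le s_i\ \text{ whenever } s_i\le\kappa c_i. \tag{8}
$$

The only change is that $\kappa g$ replaces $g$ in (7). We verify (8) with $\kappa=1/(M-1)$, using the notation of Appendix B.1.

*The Bellman form.* We have $f(z)\le\max_j(b_jz)=b_{(1)}z+Rz^+$ and $\mathbb EZ^\tau=\mathbb E[\theta_i-\mu_i]=0$. Hence (5) gives $\mathbb Ef(Z^\tau)\le s_i\,\mathbb E\tau$, and the upper bound follows as before.

For the lower bound, $f(z)+f(-z)\ge2f(0)=0$ by convexity. Evaluate the line of largest slope at $|z|$ and the line of smallest slope at $-|z|$. Because $\max_ka_k-a_j\le\|\boldsymbol\mu\|_1$ for every $j$, we obtain

$$
f(z)+f(-z)\ge(R|z|-2\|\boldsymbol\mu\|_1)^+ .
$$

Take $\tau=1$. The symmetry of $Z^1$ gives

$$
\mathbb Ef(Z^1)\ge\tfrac12\,\mathbb E[(s_i|W|-2\|\boldsymbol\mu\|_1)^+]=\mathbb E[(s_iW-2\|\boldsymbol\mu\|_1)^+].
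$$

For the other two indices, (8) is immediate when $M'=1$, because then $s_i=0$. Assume $M'\ge2$.

*cPDELower.* The inequality $h_l\le h$ gives $\underline\nu_i\le\nu_i^*$, and hence the upper bound. The lower bound follows from $\tau=1$, (4), and $\max_l\mathbb Eh_l(Z^1)\ge\kappa\,\mathbb Eh(Z^1)$.

*cPDEUpper.* Taking $\tau=1$ in every term and using (4) gives the lower bound. Let $\alpha=1/(M'-1)\ge\kappa$. If $s_i\le\kappa c_i$, then $\beta_l\sigma\le\alpha c_i$ for every $l$. By (5) and $h_l(z)\le\beta_l|z|$,

$$
\mathbb E[h_l(Z^\tau)-\alpha c_i\tau]\le(\beta_l\sigma-\alpha c_i)\,\mathbb E\tau\le\beta_l\sigma-\alpha c_i .
$$

Taking suprema and summing over $l$ gives $c_i\overline\nu_i\le s_i-c_i$. ∎

### B.4. Proof of Corollary 2

The allocation rule enters Appendix B.2 only in (7), which needs $\nu_i^t\le\nu^t_{u^t}$ for infinitely many $t$. We use Lévy's extension of the Borel–Cantelli lemma (Williams 1991, Section 12.15): if $(\mathcal K_t)$ is a filtration and $A_t\in\mathcal K_{t+1}$, then infinitely many $A_t$ occur, almost surely on the event $\{\sum_t\mathbb P(A_t\mid\mathcal K_t)=\infty\}$.

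Let $\mathcal K_t$ be generated by $\mathcal F_t$ and $\mathcal M_t$, and let $A_t=\{\nu_i^t\le\nu^t_{u^t}\}$. Then $\mathbb P(A_t\mid\mathcal K_t)\ge\delta\,\mathbf 1\{i\in\mathcal M_t\}$. The sum of these terms diverges almost surely by Assumption 1(iii). ∎

### B.5. Proof of Corollary 3

If $\Sigma_{i,i}=0$, then row $i$ vanishes, so $s_i=0$ and the index $-1$ satisfies (8). The proofs of parts (i)–(iii) therefore apply as written.

For part (iv), consider arms $j\ne k$. If $\theta_j-\theta_k$ has positive prior variance, it is almost surely nonzero, and $\mu_j^t-\mu_k^t$ eventually has the same sign. Otherwise it is almost surely constant, and its conditional expectation $\mu_j^t-\mu_k^t$ equals that constant for every $t$. All pairwise comparisons, including ties, are thus eventually correct, so the two sets of maximizers coincide. ∎
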